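\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{booktabs}

\newtheorem{myDef}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{Deadlock-Free Information Propagation with a Linear Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a sponsor who must pay out a fixed budget in full and wants her information to reach a whole social network. Known mechanisms achieve this through a prisoners' dilemma. When invitations are public and there is no deadline, however, fear of retaliation can keep everyone silent in equilibrium. We give a mechanism without such deadlocks. Suppose the sponsor knows $k\ge2$ agents, the network has at most $n$ others, an invitation costs $c$, and there are no side payments or false names. With any budget above $\frac{2k}{k-1}cn$, the mechanism spends exactly the budget, has an equilibrium, and informs everyone in every equilibrium, on all directed networks and for every finitely supported common prior. No mechanism with nonnegative rewards that spends its whole budget can work with less than half of this amount. The constant is asymptotically exact for a class of mechanisms in which one fixed agent is unable to retaliate, and two simpler kinds of design need a quadratic budget. If the agents know the network, an arbitrarily small extra payment makes the subgame perfect equilibrium unique, and no invitation in it is delayed.
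\end{abstract}

\section{Introduction}

Many campaigns rely on their participants to recruit further participants. A retailer asks customers to forward an offer, and a new protocol asks its users to bring in their friends. Often the total reward is fixed and has to be handed out completely, as with a prize pool or a scheduled issue of tokens. Whatever a newcomer receives is then lost by those who came earlier. The sponsor wants the information to spread although the informed agents, as a group, prefer that it does not.

Incentives to pass on information have been studied in several settings. Kleinberg and Raghavan~\cite{kr} analysed query networks, Pickard et al.~\cite{pickard} described the recursive rewards that won the DARPA Network Challenge, and Emek et al.~\cite{emek} treated multi-level marketing. Babaioff et al.~\cite{babaioff} rewarded the relaying of transactions, and Li et al.~\cite{li} rewarded invitations to an auction.

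The closest work is that of Shi et al.~\cite{shi}, who posed the problem of spending a fixed budget completely while making every invitation profitable. Their scheme pays an inviter at the expense of her peers. They warned of a deadlock in which all agents wait, and proposed time efficiency as the remedy. Chen and Li~\cite{chenli} let agents resell a lottery. On complete trees of degree at least three, they proved that full propagation is an equilibrium that resists connected coalitions. They also noted that other equilibria exist and that the initial agents jointly prefer silence. Zheng et al.~\cite{zheng} gave an asymptotically budget balanced mechanism with partial resistance to false names.

These guarantees do not cover an agent who watches her rivals and answers their invitations with her own. Once this is possible, the scheme of~\cite{shi} has a subgame perfect equilibrium in which nobody is invited, whatever the budget. Time efficiency does not exclude it. The difficulty is caused by budget balance. Money for future invitations has to belong to somebody in the meantime. Its owners lose when others invite, so they can be threatened, and this problem returns at every stage of the campaign.

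We ask whether a fully spent budget can inform everybody in \emph{every} equilibrium, and how large it must be. For $k\ge2$ initial agents, at most $n$ further agents and a cost $c$ per invitation, we obtain the following answers.
\begin{itemize}
\item We give a budget balanced, individually rational and propagation incentive compatible mechanism that has no deadlock on any directed network, once the budget exceeds $\frac{2k}{k-1}cn$ (Theorems~\ref{thm:bb}--\ref{thm:main}). Invitations are public, but the agents need not know the network.
\item Every individually rational, budget balanced mechanism needs at least half of this budget. For fixed $k$, the constant $\frac{2k}{k-1}$ is asymptotically optimal among graph-based mechanisms that cover invitation costs and in which a fixed initial agent cannot retaliate (Theorem~\ref{thm:opt}).
\item For fixed $k$, a budget of order $cn^2$ is necessary if each invitation must pay against all reactions (Proposition~\ref{prop:safe}). It is also necessary for graph-based, cost covering mechanisms without deadlocks that pay $O(c)$ to invitees who invite nobody (Theorem~\ref{thm:quad}).
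\item Under complete information, a small time bonus leaves exactly one subgame perfect equilibrium (Theorem~\ref{thm:time}). In the costless model of~\cite{shi}, this holds for every positive budget and every network, and each agent invites all her neighbours as early as she can.
\end{itemize}

Several ideas come from other fields. The tension between budget balance and incentives goes back to Holmstr\"om~\cite{holmstrom}. Treating agents unequally in order to remove bad equilibria is the divide and conquer principle of Segal~\cite{segal} and Winter~\cite{winter}; Ishiguro~\cite{ishiguro} and Chen~\cite{zchen} used discrimination against collusion in organizations. Comparing the worst outcome of one action with the best outcome of another is the basis of minimax domination~\cite{hp} and obvious dominance~\cite{osp}. Our contribution is a way to finance such guarantees at constant overhead in a population that the agents themselves enlarge, together with the lower bounds.

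Section~\ref{sec:model} sets up the game. Section~\ref{sec:starter} removes deadlocks with a quadratic budget, and Section~\ref{sec:scheme} makes the budget linear. Section~\ref{sec:lower} contains the main lower bounds. Section~\ref{sec:practical} treats unknown parameters and timing, and Section~\ref{sec:concl} concludes.

\section{The Model}\label{sec:model}

Agents are named by positive integers. The sponsor informs the \emph{seeds} $1,\dots,k$, where $k\ge2$; all other agents are \emph{newcomers}. A \emph{network} is a finite simple directed graph that contains the seeds and in which every agent is reachable from a seed. An edge $(i,j)$ means that $i$ can invite $j$. Cycles are allowed. A \emph{forest} is a network in which seeds have in-degree zero and newcomers have in-degree one. For a set $D$ of edges of a network $H$, we write $H-D$ for the part of $H$ that stays reachable when $D$ is deleted.

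The \emph{propagation game} begins with a draw from a common prior with finite support. The draw fixes a network $G$, a release period for each edge, and any private signals. An informed agent knows which of her own edges have been released. A public \emph{ledger} records the invitations, and initially it is the network $H_0$ of the seeds alone. In period $t=1,2,\dots$, each agent of $H_{t-1}$ sends any set of her released, unsent edges, at a cost $c\ge0$ per edge. These edges and their endpoints are added to form $H_t$. The ledger eventually stops changing, at a network $H_\infty\subseteq G$.

An agent's payoff is her reward minus her costs. Strategies may be randomized and may depend on the whole public history. \emph{Equilibrium} means Bayesian Nash equilibrium, so even incredible threats are allowed. Information is \emph{complete} if the prior is a point mass. There are no side payments or false names.

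\begin{myDef}
A \textbf{reward mechanism} maps the record of all invitations and their periods to rewards $r_i$ for the informed agents. It is \textbf{individually rational} (IR) if always $r_i\ge0$, and \textbf{budget balanced} (BB) if always $\sum_i r_i=\mathcal B$, the budget. It is \textbf{graph-based} if the rewards depend only on the final ledger $H$, in which case we write $r_i(H)$.
\end{myDef}

The first property below is from~\cite{shi}. The second is its quantitative form on forests, where every invitation informs someone new.

\begin{myDef}
A graph-based mechanism is \textbf{propagation incentive compatible} (PIC) if $r_i(H)\ge r_i(H-D)$ for every network $H$, agent $i$ of $H$ and set $D$ of her outgoing edges. It is \textbf{cost covering} up to $n$ if $r_i(H)\ge r_i(H-\{e\})+c$ for every forest $H$ with at most $n$ newcomers and every edge $e=(i,j)$ of $H$.
\end{myDef}

Both properties hold the behaviour of the other agents fixed. The next one does not.

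\begin{myDef}
A \textbf{deadlock} is an equilibrium that leaves some agent of $G$ uninformed with positive probability. A mechanism is \textbf{deadlock-free} up to $n$ if, for every prior on networks with at most $n$ newcomers, the game has an equilibrium and has no deadlock.
\end{myDef}

Two natural approaches run into trouble. The first is to treat the seeds alike.

\begin{proposition}\label{prop:sym}
An IR, BB, graph-based mechanism that ignores names has a deadlock in which nobody is invited. If it is cost covering up to $k$, this deadlock is subgame perfect.
\end{proposition}

\begin{proof}
Give each seed one neighbour of her own, with all edges released at once and complete information. Each seed invites if and only if somebody has invited before. Silence pays her $\mathcal B/k$. If she deviates, all seeds invite, and by symmetry her reward is at most $\mathcal B/k$. After a first invitation all the others will invite, so under cost covering it is optimal to join them.
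\end{proof}

The scheme of~\cite{shi}, with parameters $\alpha,\beta\in(0,1)$, fails on this network for $k=2$. In units of $\mathcal B/2$, each seed gets $1$ if neither invites. If only one invites, she gets $1+\alpha\beta$ and the other gets $1-\alpha$. If both invite, in either order, each gets $1-\alpha+\alpha\beta<1$. Retaliation is therefore credible and effective when $c\le\alpha\beta\mathcal B/2$. For larger $c$, nobody wants to invite at all.

The second approach is to protect every inviter against all reactions. Call a mechanism \emph{safe} up to $n$ if the following holds in plays with at most $n$ newcomers. An agent who invites an uninformed agent, and sends nothing afterwards, receives at least $c$ more than if play had stopped just before her invitation, whatever the others do later.

\begin{proposition}\label{prop:safe}
An IR, BB mechanism that is safe up to $n$ has $\mathcal B\ge\frac{cn(n+2k-1)}{2(k-1)}$.
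\end{proposition}

\begin{proof}
We build a play with one invitation per period. When $m$ agents are informed, let $r_i$ be the rewards if play stops. Let $g_i\le r_i$ be the amount guaranteed to $i$ by her latest invitation, or $0$ if she has sent none. Put $\sigma_m=\mathcal B-\sum_i g_i\ge0$, so $\sigma_k=\mathcal B$.

Some agent has $r_i-g_i\ge\sigma_m/m$. Let her invite a new agent. Her guarantee becomes $r_i+c$, so $\sigma_{m+1}\le\sigma_m-\sigma_m/m-c$. Equivalently, $m\sigma_{m+1}\le(m-1)\sigma_m-cm$. Summing over $m=k,\dots,k+n-1$ gives $0\le(k-1)\mathcal B-cn(n+2k-1)/2$.
\end{proof}

\section{A Starter Mechanism}\label{sec:starter}

We will rank the agents and protect each of them only against those ranked after her. The ranking comes from a breadth first search of the ledger in which seed $k$ is held back.

\begin{framed}
\noindent\textbf{The Two-Phase Search}

\noindent\textsc{Input:} a network $H$.
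\begin{enumerate}
\item Mark all seeds and put $1,\dots,k-1$ in a queue.
\item \emph{First phase.} While the queue is nonempty, its first agent $i$ takes her \emph{turn}. She leaves the queue, and her unmarked out-neighbours are marked and appended in order of name. We say that $i$ \emph{discovers} them.
\item \emph{Second phase.} Put $k$ in the queue and continue in the same way.
\end{enumerate}
\noindent\textsc{Output:} the sequence of turns.
\end{framed}

Each agent has one turn, whose index is her \emph{position}. Let $d_i$ be the number of agents that $i$ discovers and $\ell_i$ the number discovered before her turn. The edges to the agents she discovers are her \emph{discovery edges}. Two searches have the \emph{same} turn if the same agent discovers the same agents in it.

Fix a \emph{fund} $X>0$ and \emph{fees} $f_1\ge f_2\ge\dots\ge0$ with $\sum_j f_j\le X$. The $j$th discovery earns $f_j$. The fees of agent $i$ and the unspent part of the fund are
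\[
F_i=f_{\ell_i+1}+\dots+f_{\ell_i+d_i},\qquad U=X-\sum_iF_i\in[0,X].
\]
Somebody must receive $U$, and that agent loses whenever others invite. The simplest repair is to let each of her own discoveries earn everything she could lose.

\begin{framed}
\noindent\textbf{The Starter Mechanism}

\noindent\textsc{Input:} a ledger with at most $n$ newcomers and the budget $\mathcal B$.
\begin{enumerate}
\item Set $X=\mathcal B/(n+1)$ and $f_1=\dots=f_n=X/n$, and run the search.
\item Pay $F_i$ to every agent $i$.
\item In addition, pay $U+Xd_1$ to seed $1$ and $X(n-d_1)$ to seed $k$.
\end{enumerate}
\noindent\textsc{Output:} the rewards.
\end{framed}

\begin{proposition}\label{prop:starter}
If $\mathcal B>cn(n+1)$, the starter mechanism is IR, BB and PIC on its domain, and it is cost covering and deadlock-free up to $n$.
\end{proposition}

\begin{proof}
The rewards are nonnegative and sum to $X+Xn=\mathcal B$. They have the form given in Equations~\eqref{eq:vest} and~\eqref{eq:reward} below, with $V=n$, $s_1\equiv1$ and $s_i\equiv0$ for $i\ne1$. The proofs of Theorems~\ref{thm:pic} and~\ref{thm:main} use only this form and $f_n>c$.
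\end{proof}

\section{A Linear Scheme}\label{sec:scheme}

The starter mechanism is expensive because seed $1$ can collect the whole fund $n$ times. To avoid this, we divide $U$ among all first-phase agents. When the turn of such an agent $i$ comes, the earlier turns determine a function $s_i(\cdot)\ge0$. If she makes $d$ discoveries, she holds the \emph{share} $s_i(d)$ of $U$. Each discovery \emph{vests} the share that she would have held without it, which means that this share is paid at the full value $X$. Her vested total is
\begin{equation}\label{eq:vest}
v_i(d)=s_i(0)+\dots+s_i(d-1).
\end{equation}
Seed $k$ pays for the vesting out of a reserve $VX$. The rewards are
\begin{equation}\label{eq:reward}
r_i=\begin{cases}
F_i+Xv_i(d_i)+Us_i(d_i)&\text{if $i$ is in the first phase,}\\
F_k+X\bigl(V-\sum_jv_j(d_j)\bigr)&\text{if $i=k$,}\\
F_i&\text{otherwise,}
\end{cases}
\end{equation}
where the sum runs over the first phase.

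\subsection{Budget Vesting Scheme}

The shares must add up to one when the first phase ends, and we cannot know in advance when that will be. Large shares are costly if the agent goes on to invite, while small shares leave a large remainder for the last agent. We balance the two by looking at the length of the queue. Let
\[
p(h)=\frac{2}{h(h+1)}=\frac2h-\frac2{h+1}.
\]

\begin{framed}
\noindent\textbf{Budget Vesting Scheme}

\noindent\textsc{Input:} a ledger, the budget $\mathcal B$, and fees with sum at most $X=\frac{k-1}{2k}\mathcal B$.
\begin{enumerate}
\item Set $V=\frac{k+1}{k-1}$ and $R=1$, and run the search.
\item For each first-phase agent $i$, in order of position:
\begin{enumerate}
\item Let $h$ be the length of the queue when her turn starts, counting her.
\item Define $s_i(d)=R\cdot p(h+d)$ for all $d\ge0$.
\item Set $R\leftarrow R-s_i(d_i)$.
\end{enumerate}
\end{enumerate}
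\noindent\textsc{Output:} the rewards given by Equations~\eqref{eq:vest} and~\eqref{eq:reward}.
\end{framed}

\begin{example}
Let $k=2$ and $\mathcal B=108$, so $X=27$ and $V=3$, and let $f_1=f_2=f_3=9$. The table gives the rewards as three edges are added in turn.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Ledger&$U$&$r_1$&$r_2$&$r_3$&$r_4$&$r_5$\\
\midrule
no edges&27&27&81&&&\\
add $(1,3)$&18&42&54&12&&\\
add $(3,4)$&9&39&36&29&4&\\
add $(2,5)$&0&36&45&27&0&0\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows, agents $1,3,4$ hold the shares $\frac13,\frac29,\frac49$ and have vested $1,\frac23,0$. After inviting, seed $1$ never falls below $27+9$, and agent $3$ never falls below $12+9$. Seed $2$ would prefer general silence, but she cannot deter either of them.
\end{example}

\begin{thm}\label{thm:bb}
The budget vesting scheme is IR and BB on every network.
\end{thm}

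\begin{proof}
Since $0<p\le1$, the value $R$ and all shares are nonnegative. A turn with $d$ discoveries changes the queue length from $h$ to $h+d-1$. Hence the last turn of the first phase has $h=1$ and $d=0$. That agent vests nothing and holds the share $Rp(1)=R$, so $\sum_is_i(d_i)=1$.

Consider the potential $\Phi=R(1+2/h)$ at the start of a first-phase turn. Initially $\Phi=1+\frac2{k-1}=V$. In any turn but the last, $m=h+d_i\ge2$, and the next value of the potential is
\[
R\,(1-p(m))\Bigl(1+\frac2{m-1}\Bigr)
=R\,\frac{(m+2)(m-1)}{m(m+1)}\cdot\frac{m+1}{m-1}
=R\Bigl(1+\frac2m\Bigr).
\]
So $\Phi$ drops by $R(2/h-2/m)$, which is exactly $v_i(d_i)$ because the sum~\eqref{eq:vest} telescopes. As $\Phi\ge0$ at the last turn, $\sum_iv_i(d_i)\le V$. This proves IR. The rewards sum to $\sum_iF_i+U+VX=(1+V)X=\mathcal B$.
\end{proof}

\subsection{Properties of the Budget Vesting Scheme}

The incentive properties rest on one inequality, which allows the later turns to change arbitrarily.

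\begin{lemma}\label{lem:vest}
Suppose the searches of networks $H$ and $H'$ have the same turns before that of agent $i$. If she makes $d$ discoveries in $H$ and $d'>d$ in $H'$, then
\[
r_i(H')-r_i(H)\ge f_{\ell_i+d+1}+\dots+f_{\ell_i+d'}.
\]
\end{lemma}

\begin{proof}
The right side is the change in $F_i$. If $i$ is in the second phase, the two first phases coincide, and nothing else in her reward changes. Otherwise she has the same function $s_i$ in both searches. For the unspent funds $U,U'\in[0,X]$,
\[
Xv_i(d')+U's_i(d')\ge Xv_i(d)+Xs_i(d)\ge Xv_i(d)+Us_i(d).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:pic}
The budget vesting scheme is PIC. If $f_n\ge c$, it is cost covering up to $n$.
\end{thm}

\begin{proof}
Deleting a set $D$ of edges of $i$ does not affect the turns before hers. If $D$ contains no discovery edge, the whole search and all rewards are unchanged. Otherwise she makes fewer discoveries, and Lemma~\ref{lem:vest} applies. In a forest every edge is a discovery edge, and with at most $n$ newcomers each fee paid is at least $f_n$.
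\end{proof}

We now prove the main result.

\begin{thm}\label{thm:main}
Suppose $f_n>c$. Under the budget vesting scheme:
\begin{enumerate}
\item For every prior, every equilibrium almost surely informs all agents or at least $n$ newcomers.
\item If all networks of the prior have at most $n$ newcomers, then in every equilibrium $H_\infty$ and $G$ almost surely have the same search. There is an equilibrium in which exactly the discovery edges of $G$ are sent.
\end{enumerate}
In particular, with $f_1=\dots=f_n=X/n$, the scheme is deadlock-free up to $n$ whenever
\[
\mathcal B>\frac{2k}{k-1}\,cn.
\]
\end{thm}

\begin{proof}
Let $H\subseteq G$ be a ledger. Call an edge $(i,j)$ of $G$ \emph{open} in $H$ if $i$ belongs to $H$ and, in the search of $H$, agent $j$ is unmarked at the end of $i$'s turn and $\ell_i+d_i<n$. Agents outside $H$ count as unmarked. An open edge has not been sent. An agent can read from the ledger which of her released edges are open.

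Suppose an agent has $\ell_i+d_i<n$ and no open edge. Then in $H$ she discovers all her out-neighbours in $G$ that are unmarked when her turn starts, so further edges of $G$ cannot change her turn. Induction on the turns gives the following fact.
\begin{quote}
$(*)$ If $i$ is the first agent in the search of $H$ with an open edge, then all networks $H'$ with $H\subseteq H'\subseteq G$ have the same turns before hers.
\end{quote}
By the same induction, a ledger with no open edge has at least $n$ newcomers or has the same search as $G$. If $G$ has at most $n$ newcomers, the second alternative always holds, because an unmarked agent of $G$ already forces $\ell_i+d_i<n$. Apart from existence, it therefore suffices to show that $H_\infty$ almost surely has no open edge.

\emph{No open edge remains.} Fix an equilibrium and suppose otherwise. Let $\rho$ be the least position whose occupant has an open edge in $H_\infty$ with positive probability. There is an edge $e=(i,j)$ for which the event
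\[
A=\{\text{in $H_\infty$, agent $i$ has position $\rho$ and $e$ is open}\}
\]
has positive probability. Let $T$ exceed all release periods in the prior, and let $Z_T$ be the event that $H_{T-1}=H_\infty$ in equilibrium play. Then $\Pr[Z_T]\to1$ as $T\to\infty$.

Let $i$ deviate as follows. She keeps her strategy before period $T$. If she has position $\rho$ in $H_{T-1}$ and $e$ is open there, she sends $e$ alone in period $T$ and nothing afterwards. Otherwise she keeps her strategy forever. We compare the two plays for the same draw from the prior and the same random coins.

On $Z_T\setminus A$ nothing changes. On $Z_T\cap A$, the minimality of $\rho$ shows that $i$ is almost surely the first agent with an open edge in $H=H_{T-1}$. However the others react, the new final ledger $H'$ lies between $H$ and $G$. By $(*)$, the turns before hers are unchanged, and she makes one more discovery. By Lemma~\ref{lem:vest}, her payoff rises by at least $f_n-c$. Outside $Z_T$ she loses at most $\mathcal B+c$. Her expected gain is thus at least
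\[
(f_n-c)\Pr[A\cap Z_T]-(\mathcal B+c)(1-\Pr[Z_T]).
\]
This is positive for large $T$, a contradiction.

\emph{An equilibrium exists.} Assume that all networks have at most $n$ newcomers. Everyone waits until the last release period of the prior has passed. Time is then divided into cycles of $k+n$ periods. In the $\rho$th period of each cycle, the agent in position $\rho$ of the current ledger, if there is one, sends all her open edges. Nobody else sends anything. By induction, after $\rho$ periods of the first cycle the first $\rho$ turns are those of $G$. Hence exactly the discovery edges of $G$ are sent.

Fix any $G$, and suppose an agent $i$ with $d_i$ discovery edges in $G$ deviates. The turns before hers still become those of $G$, since her edges do not affect them. If she eventually sends all $d_i$ edges, the next full cycle completes the search of $G$. She then receives $r_i(G)$ and pays at least $cd_i$. If she sends only $d<d_i$ of them, she saves at most $(d_i-d)c$ and, by Lemma~\ref{lem:vest}, loses at least $(d_i-d)f_n$. Neither deviation is profitable.
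\end{proof}

\section{Limits on the Budget}\label{sec:lower}

\subsection{The Leading Constant}

A \emph{branch} at an agent consists of one new child of hers and any tree of new agents below that child.

\begin{myDef}
A graph-based mechanism is \textbf{anchored} up to $n$ if some seed $b$ has the following property. Let $H$ be a forest in which $b$ has no child, and let $H'$ be obtained by adding one branch at an agent $i\ne b$ and one at $b$. If $H'$ has at most $n$ newcomers, then $r_i(H')\ge r_i(H)$.
\end{myDef}

In words, an answer by $b$ cannot take an inviter below her previous reward. By Lemma~\ref{lem:vest}, both of our mechanisms are anchored with $b=k$. The definition assumes no ranking, fund or shares. Even so, it forces the constant of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:opt}
Consider an IR and BB mechanism, and let $n\ge1$.
\begin{enumerate}
\item If it is deadlock-free up to $n$, then $\mathcal B\ge\frac{k}{k-1}cn$.
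\item If it is graph-based, and cost covering and anchored up to $n$, then for all integers $0\le q<n$,
\[
\mathcal B\ge\frac{k}{k-1}\cdot\frac{2q+k-1}{q+k}\cdot c(n-q).
\]
Hence $\mathcal B\ge\bigl(\frac{2k}{k-1}-o(1)\bigr)cn$ for fixed $k$ as $n\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
For the first part, some seed receives at least $\mathcal B/k$ when nobody invites. Attach a path of $n$ newcomers to her, and take an equilibrium that informs them all. Each agent could have stayed silent. So this seed's expected reward is at least $\mathcal B/k+c$, and that of each of the other $n-1$ inviters is at least $c$. Thus $\mathcal B\ge\mathcal B/k+cn$.

For the second part, we average over ordered forests, in which the children of each vertex are linearly ordered. The number of these with $m$ given roots and $q$ edges is
\[
\varphi(m,q)=\frac{m}{2q+m}\binom{2q+m}{q};
\]
see~\cite[Chapter~5]{stanley}. Let $\mathcal F_q$ be the set of ordered forests with $q$ edges rooted at the seeds other than $b$, with $b$ added as an isolated agent. Name each newcomer by a fixed injective encoding of her root and the sequence of child indices that leads to her. Removing the last branches of an agent then preserves the remaining names.

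Let $S$ be a fixed branch at $b$ that is a path of $L=n-q$ newcomers with other names. For $H\in\mathcal F_0\cup\dots\cup\mathcal F_q$ and an agent $i\ne b$ of $H$, put
\[
\delta_i(H)=\max\{0,\ r_i(H)-r_i(H+S)\}.
\]
By cost covering, adding $S$ raises the reward of $b$ by at least $c$, and each of the $L-1$ inviters on $S$ receives at least $c$. Budget balance gives
\begin{equation}\label{eq:exposure}
\sum_{i\ne b}\delta_i(H)\ge cL.
\end{equation}

Take $G\in\mathcal F_q$ and an agent $i\ne b$ with $d_i$ children. Let $G_{i,l}$ be $G$ with only the first $l$ branches of $i$ kept. For $l<d_i$, anchoring and cost covering give
\[
r_i(G_{i,l+1}+S)\ge\max\{r_i(G_{i,l}),\,r_i(G_{i,l}+S)\}=r_i(G_{i,l}+S)+\delta_i(G_{i,l}).
\]
Therefore $r_i(G+S)\ge\sum_{l<d_i}\delta_i(G_{i,l})$. Seed $b$ and the agents of $S$ together receive at least $cL$ in $G+S$, so
\begin{equation}\label{eq:locked}
\mathcal B\ge cL+\sum_{i\ne b}\ \sum_{l<d_i}\delta_i(G_{i,l}).
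\end{equation}

Now sum~\eqref{eq:locked} over $G\in\mathcal F_q$. For $a\ge1$ and $H\in\mathcal F_{q-a}$, the term $\delta_i(H)$ appears once for each ordered list of branches with $a$ edges in total that can be appended at $i$. There are $\varphi(1,a)$ such lists. By~\eqref{eq:exposure},
\[
\mathcal B\,\varphi(k-1,q)\ge cL\sum_{a=0}^{q}\varphi(1,a)\,\varphi(k-1,q-a)=cL\,\varphi(k,q).
\]
Finally, $\varphi(k,q)/\varphi(k-1,q)=\frac{k}{k-1}\cdot\frac{2q+k-1}{q+k}$. Taking $q=\lfloor\sqrt n\rfloor$ gives the asymptotic statement.
\end{proof}

\subsection{Rewards for Passive Newcomers}

Our scheme can give a constant fraction of the budget to a newcomer who invites nobody. One might prefer to pay newcomers small fees and let the seeds compete for the rest. The next theorem shows that this cannot work with a linear budget.

\begin{thm}\label{thm:quad}
Let an IR, BB, graph-based mechanism be cost covering and deadlock-free up to $n$. If a newcomer who invites nobody always receives at most $w$, where $w\ge c>0$, then
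\[
\mathcal B\ge\frac{cn}{4k^2}\Bigl\lfloor\frac{cn}{4kw}\Bigr\rfloor.
\]
\end{thm}

\begin{proof}
Put $m=\lfloor cn/(4kw)\rfloor$ and $L=\lceil n/2\rceil$. We may assume $m\ge1$. Reserve a list of $m$ newcomers for each seed, and a separate path $Q$ of $L-1$ newcomers. This uses $km+L-1\le n$ newcomers.

For $x\in\{0,\dots,m\}^k$, let $H(x)$ be the forest in which each seed $i$ has invited the first $x_i$ agents on her list. Write $\mathbf 1_i$ for the $i$th unit vector. For $x_j<m$, let $P_j(x)$ be $H(x+\mathbf 1_j)$ with $Q$ attached below the last child of $j$.

Fix $x\in\{0,\dots,m-1\}^k$. Say that seed $j$ \emph{deters} a seed $i\ne j$ if
\[
r_i(P_j(x+\mathbf 1_i))\le r_i(H(x)).
\]
We claim that some seed deters nobody. Otherwise the relation contains a cycle. Let $J$ be its set of seeds, so each $i\in J$ is deterred by some $j(i)\in J$. Form $G$ from $H(x)$ by giving each seed of $J$ an extra edge to the next agent on her list, adding $Q$, and joining each of these next agents to the start of $Q$. All edges are released at once, and information is complete.

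Consider the following strategies. The seeds send the edges of $H(x)$ in the first period. If a single seed $i$ is the first to send her extra edge, then $j(i)$ sends hers, and the new child of $j(i)$ and the agents of $Q$ forward the information. Nothing else is ever sent. Without a deviation, only seeds have any move to make. A deviation by a seed $i$ ends in $H(x)$ or $P_{j(i)}(x+\mathbf 1_i)$, possibly with some of her own children removed. By cost covering, removing children does not raise her payoff. By deterrence, the extra edge does not raise it either. So these strategies form a deadlock, which proves the claim.

Let $j$ deter nobody at $x$. The seeds other than $j$ receive at least $\mathcal B-r_j(H(x))-kmw$ in $H(x)$. By cost covering, they receive at most $\mathcal B-r_j(H(x))-cL$ in $P_j(x)$. Define
\[
\Delta_{ij}(x)=r_i(P_j(x+\mathbf 1_i))-r_i(P_j(x)).
\]
Since $j$ deters nobody, $\sum_{i\ne j}\Delta_{ij}(x)\ge cL-kmw\ge cn/4$.

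For all pairs of distinct seeds, $\Delta_{ij}(x)\ge0$ by cost covering. The sum of $\Delta_{ij}(x)$ over $x_i$, with the other coordinates fixed, telescopes to at most $\mathcal B$. Summing over all $x\in\{0,\dots,m-1\}^k$ and all pairs gives $m^k\,cn/4\le k^2m^{k-1}\mathcal B$.
\end{proof}

For fixed $k$ and $w=O(c)$, the bound is $\Omega(cn^2)$. The starter mechanism pays passive newcomers nothing, so it is optimal among these mechanisms up to a constant factor. Conversely, a budget of $O(cn)$ forces $w=\Omega(cn)$.

\section{Practical Issues}\label{sec:practical}

\subsection{Unknown Sizes and Costs}

The shares depend on neither $n$ nor $c$. A sponsor who knows only $c>0$ can use flat fees for the largest $n$ with $n<\frac{k-1}{2k}\mathcal B/c$. By Theorem~\ref{thm:main}, any equilibrium on a larger network still informs $n$ newcomers. A sponsor who knows neither can choose
\[
f_j=\frac{X}{\kappa\,j\log^2(j+1)},\qquad \kappa=\sum_{j\ge1}\frac1{j\log^2(j+1)}<\infty.
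\]
This single mechanism is deadlock-free up to every $n$ with $\mathcal B>\frac{2k}{k-1}\kappa\,cn\log^2(n+1)$. When $c=0$, any positive budget makes it deadlock-free on networks of all sizes.

\subsection{Time Efficiency}

So far the rewards ignore time, and equilibria may contain delays. We remove these with an extra budget $\varepsilon>0$, where we require $\varepsilon\le c$ if $c>0$.

\begin{framed}
\noindent\textbf{Budget Vesting Scheme with Time Bonus}

\noindent\textsc{Input:} the record of play, the fees and the budget $\mathcal B+\varepsilon$.
\begin{enumerate}
\item Pay the \emph{base rewards} of the budget vesting scheme for $\mathcal B$, and pay $\varepsilon/2$ to each of the seeds $1$ and $k$.
\item Number the invitations $1,2,\dots$ by period, then sender, then receiver.
\item If invitation $q$ was sent in period $t$, transfer $\varepsilon3^{-(t+q)}$ to its sender. Seed $1$ pays if the sender is $k$, and seed $k$ pays otherwise.
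\end{enumerate}
\noindent\textsc{Output:} the rewards.
\end{framed}

The transfers total at most $\varepsilon/6$, so this mechanism is IR and BB.

\begin{lemma}\label{lem:time}
Suppose two plays agree before period $t$, and in period $t$ differ only in that agent $i$ sends in the first play a strict superset of what she sends in the second. Then her net transfer is strictly larger in the first play, whatever happens later.
\end{lemma}

\begin{proof}
In the second play, let $q-1$ count the invitations sent before period $t$, or in period $t$ by agents with name at most $i$. Put $\eta=\varepsilon3^{-(t+q)}$. In period $t$, agent $i$ collects at least $\eta$ more in the first play. She pays no more for that period, since the numbers of the other agents' invitations can only be larger.

Invitations after period $t$ have numbers at least $q+1$ in the first play and at least $q$ in the second. Their transfers total at most $\eta/6$ and $\eta/2$, respectively. Her advantage is at least $\eta/3$.
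\end{proof}

If $c>0$, call the discovery edges of $G$ \emph{useful}. If $c=0$, call all edges of $G$ useful. An agent's \emph{prompt} strategy sends, after every history, exactly those of her useful edges that are released and unsent.

\begin{thm}\label{thm:time}
The budget vesting scheme with time bonus has the following properties.
\begin{enumerate}
\item On any network, if the others send all edges as early as possible, an agent strictly lowers her reward by withholding or delaying any of hers.
\item If $f_n>c$ and all networks of the prior have at most $n$ newcomers, every equilibrium almost surely informs everyone.
\item If, in addition, information is complete, the prompt strategies form the unique subgame perfect equilibrium.
\end{enumerate}
\end{thm}

The first property corresponds to strong PIC together with a strict form of time efficiency in~\cite{shi}.

\begin{proof}
For the first property, the deviation does not raise her base reward, by Theorem~\ref{thm:pic}. It strictly lowers her net transfer, by Lemma~\ref{lem:time} applied to the first period in which she holds back an edge.

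For the second, repeat the deviation argument of Theorem~\ref{thm:main}. A deviation from period $T$ onward changes a net transfer by at most $\varepsilon3^{-T}$, which vanishes as $T\to\infty$. Hence $H_\infty$ almost surely has the same search as $G$. The argument does not use the initial ledger. Under complete information it therefore applies to every equilibrium of every subgame.

For the third property, we first make a comparison. Fix a history at which $i$ is informed, and fix the strategies and coins of the others. Let her \emph{minor payoff} be her net transfer minus the cost of the edges she sends that are not useful.
\begin{quote}
$(**)$ If some strategy of $i$ produces a different play from her prompt strategy, it gives her a strictly smaller minor payoff.
\end{quote}
Indeed, if it sends an edge that is not useful, then $c>0$, and she pays $c$ to gain at most $\varepsilon/3$ in transfers. Otherwise the prompt strategy sends a strict superset in the first period where the plays differ, and Lemma~\ref{lem:time} applies.

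\emph{Existence.} Let all others be prompt. If $i$ eventually sends all her discovery edges of $G$, the final search is that of $G$, and her base reward is $r_i(G)$. If she does not, Lemma~\ref{lem:vest} shows that her base reward minus the cost of her useful edges is smaller. Together with $(**)$, this makes her prompt strategy optimal after every history.

\emph{Uniqueness.} Fix a subgame perfect equilibrium. We show by induction on the position in the search of $G$ that every agent is prompt. Suppose all agents before $i$ are prompt, and take a history at which $i$ is informed. In the equilibrium continuation the final search is almost surely that of $G$. So she sends all her discovery edges and receives the base reward $r_i(G)$.

Suppose she switches to her prompt strategy. Each earlier agent is a seed or is discovered by a still earlier one, so all of them become informed and send their discovery edges. The turns up to and including hers are thus those of $G$. The only quantity in her reward~\eqref{eq:reward} that can differ from its value in $G$ is $U$. It can only be larger, since the ledger has no more newcomers than $G$. Her base reward is therefore at least $r_i(G)$, and she pays the same for her useful edges as in equilibrium. By $(**)$, the switch is strictly profitable unless the two plays almost surely coincide. Hence she acts promptly at this history, which completes the induction.
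\end{proof}

\section{Conclusions}\label{sec:concl}

We showed that rewarding each invitation, with the other agents held fixed, does not ensure propagation when a budget must be spent in full and agents can answer one another. The budget vesting scheme informs everyone in every equilibrium, with a budget within a factor of two of what any individually rational, budget balanced mechanism needs. It lets newcomers hold the unspent money and lets each discovery secure the share that its maker had at risk.

Some questions remain. We proved the exact constant only for anchored, cost covering, graph-based mechanisms, and we do not know whether other mechanisms can close the factor of two. Uniqueness of timing was proved only under complete information. Our game also has a public ledger and no deadline or discounting, and it would be useful to know how large a budget is needed without these assumptions.

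\begin{thebibliography}{99}
\bibitem{babaioff} M. Babaioff, S. Dobzinski, S. Oren and A. Zohar. On Bitcoin and red balloons. In \emph{EC}, 2012.
\bibitem{chenli} J. Chen and B. Li. Maximal information propagation via lotteries. In \emph{WINE}, 2021. arXiv:2110.10606.
\bibitem{zchen} Z. Chen. Divide and conquer. Working paper, 2005.
\bibitem{emek} Y. Emek, R. Karidi, M. Tennenholtz and A. Zohar. Mechanisms for multi-level marketing. In \emph{EC}, 2011.
\bibitem{hp} J. Y. Halpern and R. Pass. Game theory with translucent players. arXiv:1308.3778, 2013.
\bibitem{holmstrom} B. Holmstr\"om. Moral hazard in teams. \emph{Bell Journal of Economics}, 13(2), 1982.
\bibitem{ishiguro} S. Ishiguro. Collusion and discrimination in organizations. \emph{Journal of Economic Theory}, 116(2), 2004.
\bibitem{kr} J. Kleinberg and P. Raghavan. Query incentive networks. In \emph{FOCS}, 2005.
\bibitem{li} B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. In \emph{AAAI}, 2017.
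\bibitem{osp} S. Li. Obviously strategy-proof mechanisms. \emph{American Economic Review}, 107(11), 2017.
\bibitem{pickard} G. Pickard, W. Pan, I. Rahwan, M. Cebrian, R. Crane, A. Madan and A. Pentland. Time-critical social mobilization. \emph{Science}, 334, 2011.
\bibitem{segal} I. Segal. Coordination and discrimination in contracting with externalities: divide and conquer? \emph{Journal of Economic Theory}, 113(2), 2003.
\bibitem{shi} H. Shi, Y. Zhang, Z. Si, L. Wang and D. Zhao. Maximal information propagation with budgets. In \emph{ECAI}, 2020. arXiv:1912.04056.
\bibitem{stanley} R. P. Stanley. \emph{Enumerative Combinatorics}, Volume 2. Cambridge University Press, 1999.
\bibitem{winter} E. Winter. Incentives and discrimination. \emph{American Economic Review}, 94(3), 2004.
\bibitem{zheng} J. Zheng, X. Ge, B. Li and D. Zhao. Sybil-proof mechanism for information propagation with budgets. arXiv:2405.14293, 2024.
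\end{thebibliography}

\end{document}
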